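# ODE approximation of controlled Volterra integral equations: the best error in each dimension, up to polynomial and logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belbas approximated Volterra control problems by ODE control problems, using Taylor polynomials of a kernel whose time derivatives are uniformly bounded. We consider every nonlinear kernel that is integrably bounded, Lipschitz in the state, and Hölder continuous in time in an integral sense. We define an explicit width $b_d$ of the kernel and construct a system of $d$ ODEs that approximates states, Lipschitz costs and value functions with error $O(d^7b_d\log^6(e+1/b_d))$. Conversely, every well-posed system of $d$ ODEs driven by the control and the forcing term, however nonlinear, has worst-case error at least a constant times $b_d$. For an example covered by Belbas's theorem, the best error is $(108+o(1))^{-d}/d!$, whereas Taylor expansion gives $(1+o(1))^d/d!$.

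## 1. Introduction and statement of the problem.

Consider the state equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds \tag{1.1}$$

and the cost

$$J(u)=\int_0^T F(t,x(t),u(t))\,dt+F_0(x(T)). \tag{1.2}$$

The state lies in $\mathbb R^m$, with the maximum norm. The forcing $x_0$ is bounded and Borel, and controls are Borel functions with values in a compact metric space $U$.

Belbas [B] replaced $f$ by its Taylor polynomial in $t$ of degree $d-1$. For $m=1$ this turns (1.1) into $d$ ODEs, to which dynamic programming applies. If the $t$-derivatives of $f$ have a common bound, he showed that states, costs and value functions converge at the rate $T^d/d!$, up to a power of $d$. Since dimension is what limits dynamic programming, we ask for the smallest error attainable with $d$ ODEs for a given kernel.

We assume throughout that $f$ is Borel for $0\le s<t\le T$, continuous in $(x,u)$, and satisfies two conditions.

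**(A1)** For some $\ell\in L^1(0,T)$,
$$|f(t,s,x,u)|\le \ell(t-s),\qquad |f(t,s,x,u)-f(t,s,y,u)|\le \ell(t-s)|x-y|.$$

**(A2)** For some $K_0,\alpha>0$ and all $t\le t'$,
$$\int_0^t\sup_{x,u}|f(t',s,x,u)-f(t,s,x,u)|\,ds\le K_0(t'-t)^\alpha .$$

These conditions cover the kernels of [B], cut off outside a bounded range of states. They also allow weak singularities and kernels with no derivative in $t$. We fix $u_0\in U$ and normalize $f(t,s,0,u_0)=0$, by moving $\int_0^tf(t,s,0,u_0)\,ds$ into $x_0$.

For $d\ge1$, define the *width*

$$b_d=\sup\ \min_{\|c\|_1=1}\int_0^\tau\sup_{x,u}\Big|\sum_{k=0}^d c_kf^{p_k}(t_k,s,x,u)\Big|\,ds . \tag{1.3}$$

The outer supremum is over $\tau\in(0,T]$, times $t_0,\dots,t_d\in[\tau,T]$, and components $f^{p_k}$ of $f$. Thus $b_d$ measures how independently the past can influence $d+1$ future values.

Let $E_d$ be the least worst-case state error of a system of $d$ ODEs with inputs $x_0(t)$ and $u(t)$, as defined in section 4. Our main result, Theorem 4.2, is that under (A1) and (A2)

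$$c\,b_d\le E_d\le C\,d^7\,b_d\log^6(e+1/b_d). \tag{1.4}$$

The same $d$ appears on both sides. The upper bound is achieved by a separable kernel, as in [B], but with the powers of $t$ replaced by step functions adapted to $f$. When $b_d>0$ decays faster than every power of $d$, (1.4) gives $E_d=b_d^{1+o(1)}$.

Several related methods are known. Reduction to ODEs by separable kernels is classical [BW]. Exponential sums give root-exponential rates for the fractional kernel [BB], and Song [S] proves lower bounds of that type for linear models of power-law memory. Hierarchical compression treats asymptotically smooth linear kernels, with a logarithmic factor in the number of stored variables [DES]. Exact dynamic programming on a space of paths is developed in [G].

The closest results for general linear kernels use Hilbert norms. The Adamjan–Arov–Krein theorem [AAK] and its time-varying version [DV] identify the best error in the Hankel norm. For convolutions, [GCP] derives $L^1$ bounds from Hankel singular values. For matrices of size $n$, separate low-rank approximations of the off-diagonal blocks can be reconciled with a loss of order $\sqrt n$ in the spectral norm [MPR]. A logarithmic loss is known for a related hierarchical format in the Frobenius norm [A]. Here the controls are bounded and the error is uniform, so singular values do not measure the error, and the competing systems may be nonlinear. We know of no earlier estimate like (1.4) in this setting.

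## 2. Derivation of the finite-dimensional approximating systems.

A *separable kernel of order $d$* has the form

$$\hat f(t,s,x,u)=A(t)g(s,x,u). \tag{2.1}$$

Here $A$ is a bounded Borel $m\times d$ matrix function. The function $g$ is Borel and continuous in $(x,u)$, and both $|g|$ and its Lipschitz constant in $x$ are bounded by an integrable function of $s$. With this kernel, (1.1) becomes

$$\dot z=g(t,x_0(t)+A(t)z,u(t)),\qquad \hat x=x_0+Az,\qquad z(0)=0\in\mathbb R^d . \tag{2.2}$$

Put
$$\delta(\hat f)=\sup_t\int_0^t\sup_{x,u}|f-\hat f|(t,s,x,u)\,ds,$$
and let $\delta_d$ be its infimum over separable kernels of order $d$.

At any one time, a small width allows the past to be summarized by $d$ numbers. The difficulty is that an ODE cannot recover information it has discarded, and repeated compression accumulates errors. We first resolve this in a discrete setting.

Let $n=2^{h-1}\ge2$, let $X_j=\operatorname{span}(e_j,\dots,e_n)\subset\mathbb R^n$, and let $X_{n+1}=0$. Suppose each $X_j$ carries a seminorm $|\cdot|_j$, and put
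$$[v]_j=\sum_{k\le j}|v|_k\qquad(v\in X_j).$$
For some $b>0$ we assume:

**(H)** For every $j$, every set of $d+1$ indices in $[j,n]$ supports a vector $v$ with $\|v\|_1=1$ and $[v]_j\le b$.

*Dyadic intervals* are those obtained by repeatedly halving $\{1,\dots,n\}$. They form $h$ levels and number fewer than $2n$. Each of $[1,j]$ and $[j,n]$ is a disjoint union of at most $h$ of them. We write $v_I$ for the part of $v$ supported in $I$.

The *rank* of a seminorm is the codimension of its null space. We use three classical facts about finite-dimensional spaces.

- *John's theorem.* For a seminorm $\sigma$ of rank at most $D$, there is a quadratic form $q$ with $\sigma^2\le q\le D\sigma^2$.
- *Auerbach's lemma.* A normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *The Krein–Krasnosel'skii–Milman theorem* [P, Ch. II]. If $L,L'$ are subspaces of a normed space and $\dim L>\dim L'$, then some nonzero $y\in L$ has $\operatorname{dist}(y,L')=\|y\|$.

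The first lemma treats one time $j$, by the maximal-volume argument of [GT].

**Lemma 2.1.** Let $a=(d+1)^2b$. Under (H), there are linear maps $P_j:X_j\to X_j$ of rank at most $d$ with $[v-P_jv]_j\le a\|v\|_1$.

**Proof.** If $[\cdot]_j$ has rank at most $d$, project along its null space. Otherwise, choose linear functionals $\lambda_1,\dots,\lambda_d$ dominated by $[\cdot]_j$, and indices $i_1,\dots,i_d\ge j$, that maximize $|\det B|$, where $B=(\lambda_k(e_{i_l}))$. The maximum is positive. Let $P_jv$ be the vector in the span of the $e_{i_l}$ on which each $\lambda_k$ takes the value $\lambda_k(v)$.

Border $B$ by another dominated functional $\lambda$ and another index $i$, obtaining $\tilde B$. Then
$$\theta:=\lambda(e_i-P_je_i)=\det\tilde B/\det B .$$
If $\theta\neq0$, maximality bounds every entry of $\tilde B^{-1}$ by $1/|\theta|$. By (H), there is $c$ with $\|c\|_1=1$ and $\|\tilde Bc\|_\infty\le b$. Hence $1\le(d+1)^2b/|\theta|$. Taking the supremum over $\lambda$ gives $[e_i-P_je_i]_j\le a$, which suffices. ///

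Next we make the discarded subspaces nested. The last step of the proof borrows the idea of maximal negative subspaces from the Ball–Helton approach [BH] to the Adamjan–Arov–Krein theorem.

**Lemma 2.2.** Let $\gamma=2dh^4a$. Under (H), there are subspaces $Z_1\supset\dots\supset Z_n\supset Z_{n+1}=0$ such that $Z_j\subset X_j$ has codimension at most $d$ and

$$[v]_j\le\gamma\|v\|_1\qquad(v\in Z_j). \tag{2.3}$$

**Proof.** *Step 1: reduction to rank $D=dh$.* This is a hierarchical compression of the usual kind (compare [DES]). Let $\mathcal R(k)$ consist of the right halves of those dyadic intervals whose left half contains $k$. These intervals partition $(k,n]$. For $v\in X_k$, put
$$v^{(k)}=v_ke_k+\sum_{I\in\mathcal R(k)}P_{\min I}\,v_I .$$

Let $Y_j$ be the $\ell^1$ direct sum, over $k\le j$, of the spaces $(X_k,|\cdot|_k)$ modulo their null spaces. Define $W_j,W'_j:X_j\to Y_j$ by
$$W_jv=(v)_{k\le j},\qquad W'_jv=(v^{(k)})_{k\le j}.$$
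Then $\|W_jv\|=[v]_j$. We write $[v]'_j=\|W'_jv\|$.

If $I\in\mathcal R(k)$, then $k<\min I$. Summing over all right halves $I$ gives

$$\|W_jv-W'_jv\|\le\sum_I[v_I-P_{\min I}v_I]_{\min I}\le(h-1)a\|v\|_1 . \tag{2.4}$$

If $k\le j$ and $I\in\mathcal R(k)$ meets $[j,n]$, then the parent of $I$ contains $j$. There are at most $h-1$ such right halves. The vector $W'_jv$ is determined by $v_j$ and the corresponding vectors $P_{\min I}v_I$. So $W'_j$ has rank at most $1+d(h-1)\le D$.

*Step 2: quadratic forms.* For a dyadic interval $I$, the seminorm
$$\sigma_I(v)=\sum_{k\in I}|v^{(k)}|_k\qquad(v\in X_{\max I})$$
is dominated by $[\cdot]'_{\max I}$, so it has rank at most $D$. Choose a form $q_I$ with $\sigma_I^2\le q_I\le D\sigma_I^2$. On $X_j$, put $q_j=\sum q_I$, summing over all dyadic $I\subset[1,j]$. Then $q_j\le q_{j+1}$ on $X_{j+1}$, and

$$h^{-1}([v]'_j)^2\le q_j(v)\le Dh\,([v]'_j)^2. \tag{2.5}$$

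The left inequality is Cauchy–Schwarz over a dyadic partition of $[1,j]$. The right one follows by summing each level separately.

For $v$ supported in $I$, put
$$\nu_I(v)=\min\{\|y\|_1:\ y\text{ is supported in }I,\ [y-v]'_{\min I}=0\}.$$
This seminorm also has rank at most $D$. Choose a form $p_I$ with $\nu_I^2\le p_I\le D\nu_I^2$, and define the positive definite form

$$p(v)=\|v\|_2^2+\sum_Ip_I(v_I)\le2Dh\|v\|_1^2 . \tag{2.6}$$

Let $0\ne v\in X_j$. Add the minimizers defining $\nu_I(v_I)$ over a partition of $[j,n]$ into at most $h$ dyadic intervals. This gives $y\in X_j$ with

$$W'_jy=W'_jv,\qquad \|y\|_1^2<h\,p(v). \tag{2.7}$$

*Step 3: counting nonnegative directions.* Put $\kappa=Dh^4a^2$. We claim that every $(d+1)$-dimensional subspace $L\subset X_j$ contains a vector with $q_j(v)<\kappa p(v)$.

If $W'_j$ is not injective on $L$, this follows from (2.5). Otherwise, the Krein–Krasnosel'skii–Milman theorem gives $0\ne v\in L$ such that $\|W'_jv\|$ is the distance from $W'_jv$ to $W_jP_jX_j$. Take $y$ as in (2.7). By (2.4) and Lemma 2.1,
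$$[v]'_j\le\|W'_jy-W_jP_jy\|\le ha\|y\|_1 .$$
Now (2.5) and (2.7) prove the claim.

*Step 4: nesting.* We construct $Z_j$ by downward induction so that $q_j-\kappa p$ is negative definite on it. Since $q_j\le q_{j+1}$, this form is already negative definite on $Z_{j+1}$. So $X_j$ is the direct sum of $Z_{j+1}$ and its orthogonal complement with respect to the form.

Diagonalize the form on that complement, and add its negative directions to $Z_{j+1}$ to obtain $Z_j$. The form is nonnegative on the span of the remaining directions. By Step 3, there are at most $d$ of them.

For $v\in Z_j$, (2.5) and (2.6) give
$$([v]'_j)^2\le h\kappa p(v)\le2d^2h^8a^2\|v\|_1^2 .$$
Together with (2.4), this proves (2.3). ///

Estimate (2.3) controls a sum over time for one fixed vector. We need it for vectors that change at every step, and the next lemma provides this.

**Lemma 2.3.** For the subspaces of Lemma 2.2, there are projections $Q_j$ on $X_j$ with kernel $Z_j$, each with range spanned by at most $d$ coordinate vectors, such that

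$$\sum_{j\le i}|e_i-Q_je_i|_j\le144\,d^4h^2\gamma\qquad(1\le i\le n). \tag{2.8}$$

**Proof.** We construct positive weights $\beta_j(i)$ satisfying

$$|v|_j\le\sum_i\beta_j(i)|v_i|\quad(v\in Z_j),\qquad \sum_j\beta_j(i)\le72\,d^3h^2\gamma . \tag{2.9}$$

Distances and operator norms in this proof refer to $\|\cdot\|_1$. For a dyadic interval $I$, write $v^I$ for the part of $v$ to the right of $I$, and put
$$\mu_I(v)=\|v_I\|_1+n^{-1}\|v\|_1 .$$

*Step 1: approximations that seldom change.* Let $r=\max I$. On the quotient $X_{r+1}/Z_{r+1}$, of dimension at most $d$, consider the norms
$$\rho_j(y)=\max\{\operatorname{dist}(y,Z_j),\ n^{-1}\operatorname{dist}(y,Z_{r+1})\},\qquad j\in I .$$
They increase with $j$, and any two differ by a factor of at most $n$. So the largest absolute determinant of a basis in the unit ball of $\rho_j$ decreases with $j$, by a total factor of at most $n^d$. We can therefore split $I$ into at most $d(h-1)+1\le dh$ subintervals, called *pieces*, on each of which this determinant varies by a factor of at most 2.

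On a piece with last index $j_0$, choose a maximizing basis for $\rho_{j_0}$, with representatives $y_k\in X_{r+1}$. (The basis is empty if the quotient is zero.) Choose $w_k$ with $\|w_k\|_1\le1$ and $y_k-w_k\in Z_{j_0}$. Let $\lambda_k(v)$ be the coordinates of the class of $v^I$. Cramer's rule gives $|\lambda_k(v)|\le2\rho_j(v^I)$ for every $j$ in the piece.

For these $j$ and $v\in\mathbb R^n$, define
$$R_{I,j}v=v^I-\sum_k\lambda_k(v)w_k .$$
This linear map is constant on the piece, and its range lies in $Z_{j_0}\subset Z_j$. It has norm at most $3d$ and is the identity on $Z_{r+1}$.

If $v\in Z_j$, then $v=v_I+v^I$, so $\rho_j(v^I)\le\mu_I(v)$. Hence

$$\|v-R_{I,j}v\|_1\le3d\,\mu_I(v)\qquad(v\in Z_j). \tag{2.10}$$

*Step 2: telescoping over scales.* If $j\in I$ and $I$ is not a singleton, let $I'$ be the half containing $j$, and put $\Delta_{I,j}=R_{I',j}-R_{I,j}$. Since $R_{[1,n],j}=0$,

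$$v=(v-R_{\{j\},j}v)+\sum_{I\ni j,\ |I|>1}\Delta_{I,j}v . \tag{2.11}$$

The interval $I$ splits into at most $3dh$ intervals $S$ on which $\Delta=\Delta_{I,j}$ is constant. On such an $S$, the range of $\Delta$ lies in $Z_{\max S}$. Thus (2.3) gives

$$\sum_{j\in S}|y|_j\le\gamma\|y\|_1\qquad(y\in\operatorname{range}\Delta). \tag{2.12}$$

The map $\Delta$ vanishes on $Z_{r+1}$, so $\Delta X_{r+1}$ has dimension at most $d$. Choose an Auerbach basis $(g_k)$ of this space, fixed on $S$.

For $i\in I$ we have $R_{I,j}e_i=0$, so $\|\Delta e_i\|_1\le3d$. For $v\in Z_j$, (2.10) gives $\|\Delta v\|_1\le6d\mu_I(v)$, and hence $\|\Delta v^I\|_1\le9d\mu_I(v)$. Therefore
$$|\Delta v|_j\le\sum_{i\in I}|v_i|\,|\Delta e_i|_j+9d\,\mu_I(v)\sum_k|g_k|_j=\sum_i\beta_{I,j}(i)|v_i|,$$
where
$$\beta_{I,j}(i)=1_I(i)|\Delta e_i|_j+9d\,(1_I(i)+n^{-1})\sum_k|g_k|_j .$$
Applying (2.12) on each $S$, we obtain

$$\sum_{j\in I}\beta_{I,j}(i)\le36\,d^3h\gamma\,(1_I(i)+n^{-1}). \tag{2.13}$$

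For $I=\{j\}$, put $\beta_{I,j}(i)=3d\gamma(1_I(i)+n^{-1})$. By (2.3) and (2.10), these weights bound the first term of (2.11). They are positive and also satisfy (2.13).

Set $\beta_j=\sum_{I\ni j}\beta_{I,j}$. Since $\sum_I(1_I(i)+n^{-1})\le h+2\le2h$, both parts of (2.9) follow.

*Step 3: the projections.* Among the classes of the vectors $e_i/\beta_j(i)$, $i\ge j$, choose a basis of $X_j/Z_j$ of largest absolute determinant. Call its indices $i_k$. Let $Q_j$ project along $Z_j$ onto the span of the $e_{i_k}$. By Cramer's rule,
$$Q_je_i=\sum_kc_ke_{i_k},\qquad |c_k|\beta_j(i_k)\le\beta_j(i).$$
So (2.9) gives $|e_i-Q_je_i|_j\le(d+1)\beta_j(i)$. Summing over $j$ proves (2.8). ///

We now return to the kernel. An expression $b\log^6(e+1/b)$ is read as $0$ when $b=0$.

**Theorem 2.1.** Assume (A1) and (A2). There is an absolute constant $C_0$ such that, for all integers $d,N\ge1$,

$$b_d\le\delta_d\le C_0\,d^7\log^6(2mN)\,b_d+K_0(T/N)^\alpha . \tag{2.14}$$

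Consequently, with $C$ depending only on $m,T,K_0,\alpha$,

$$\delta_d\le C\,d^7\,b_d\log^6(e+1/b_d). \tag{2.15}$$

**Proof.** Any $d+1$ rows taken from the matrices $A(t)$ in (2.1) are linearly dependent. Using such a dependence as $c$ in (1.3) gives $b_d\le\delta(\hat f)$.

For the upper bound, put $\tau_k=kT/N$, and choose a power of two $n\ge2$ with $mN\le n\le2mN$. For $i=m(k-1)+p$, with $1\le k\le N$ and $1\le p\le m$, let
$$\varphi_i(s,x,u)=f^p(\tau_k,s,x,u).$$
Let $\varphi_i=0$ for $i>mN$. For $j_k=m(k-1)+1$, define
$$|v|_{j_k}=\int_{\tau_{k-1}}^{\tau_k}\sup_{x,u}\Big|\sum_{i\ge j_k}v_i\varphi_i(s,x,u)\Big|\,ds ,$$
and let the other seminorms be zero.

Then (H) holds for every $b>b_d$. Write $Q^k=Q_{j_k}$. For $i=m(k-1)+p$, the three lemmas give

$$\sum_{l\le k}|e_i-Q^le_i|_{j_l}\le1152\,d^7h^6b . \tag{2.16}$$

The kernels of the projections are nested, so $Q^lQ^{l+1}=Q^l$ on $X_{j_{l+1}}$. Factor $Q^l=B_lS_l$ through $\mathbb R^d$, and put $M_l=S_lB_{l+1}$. Then
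$$Q^le_i=Q^l\cdots Q^ke_i=B_lM_l\cdots M_{k-1}S_ke_i .$$

Replace the finitely many $d\times d$ matrices $M_l$ by nearby invertible ones. Using the perturbed products in (2.16) changes the left side by an arbitrarily small amount. With $\Psi_k=M_1\cdots M_{k-1}$, we now have $M_l\cdots M_{k-1}=\Psi_l^{-1}\Psi_k$.

For $t\in(\tau_{k-1},\tau_k]$, let the $p$-th row of $A(t)$ be $(\Psi_kS_ke_{m(k-1)+p})^{\mathsf T}$. For $s\in[\tau_{l-1},\tau_l)$, put
$$g(s,x,u)=(B_l\Psi_l^{-1})^{\mathsf T}(\varphi_i(s,x,u))_{i\ge j_l}.$$
By (A1), $\hat f=Ag$ is a separable kernel of order $d$. Estimate (2.16) bounds its error at $t=\tau_k$. Since $A$ is constant on $(\tau_{k-1},\tau_k]$, (A2) adds at most $K_0(T/N)^\alpha$ at the other times. Letting the perturbations vanish and $b\downarrow b_d$ proves (2.14).

For (2.15), take $N=\lceil T(K_0/b_d)^{1/\alpha}\rceil$ if $b_d>0$, and let $N\to\infty$ otherwise. ///

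## 3. Parametrized costs and dynamic programming.

The passage from kernels to costs follows [B]. Assume that $F$ is Borel, that $F(t,0,u)$ is bounded, and that $F,F_0$ are Lipschitz in $x$ with constants $L_F,L_{F_0}$. Choose $\lambda\ge0$ with $\int_0^Te^{-\lambda s}\ell(s)\,ds\le\frac12$, and put $\Gamma=2e^{\lambda T}$.

Fix a separable kernel $\hat f=Ag$. Let $\hat V(\tau,\zeta)$ be the optimal remaining cost on $[\tau,T]$ for the system (2.2), started from $z(\tau)=\zeta$. This is an ordinary control problem in $\mathbb R^d$, whose dynamic programming equation is

$$\partial_t\hat V+\inf_{u\in U}\{\nabla_z\hat V\cdot g(t,x_0+Az,u)+F(t,x_0+Az,u)\}=0,$$

with $\hat V(T,z)=F_0(x_0(T)+A(T)z)$. We use only the definition of $\hat V$ as a value function.

For the Volterra problem, let $V(\tau,\bar u)$ be the optimal remaining cost after the control $\bar u$ has been used on $[0,\tau)$. If $\bar x$ is the corresponding trajectory, we represent this history by

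$$\zeta=\int_0^\tau g(s,\bar x(s),\bar u(s))\,ds . \tag{3.1}$$

**Theorem 3.1.** Under the stated assumptions, fix any $x_0$, $\tau$ and $\bar u$, and start (2.2) from (3.1). For every continuation $u$ of $\bar u$,
$$\sup_{\tau\le t\le T}|x(t)-\hat x(t)|\le\Gamma\delta(\hat f).$$
With $\eta=((T-\tau)L_F+L_{F_0})\Gamma\delta(\hat f)$, the two remaining costs differ by at most $\eta$, and
$$|V(\tau,\bar u)-\hat V(\tau,\zeta)|\le\eta .$$
Every $\varepsilon$-optimal continuation for the ODE problem is $(\varepsilon+2\eta)$-optimal for the Volterra problem.

**Proof.** Let $y$ equal $\bar x$ before $\tau$ and $\hat x$ from $\tau$ on. For $t\ge\tau$,
$$\hat x(t)=x_0(t)+\int_0^t\hat f(t,s,y(s),u(s))\,ds .$$
Subtracting this from (1.1) gives
$$|x(t)-\hat x(t)|\le\delta(\hat f)+\int_\tau^t\ell(t-s)|x(s)-\hat x(s)|\,ds .$$
Multiply by $e^{-\lambda t}$ and take the supremum to get the state estimate. The Lipschitz conditions give the cost estimate, uniformly in $u$, and we may take infima. For the last assertion, apply the cost estimate to the given control and the value estimate to the optimum. ///

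**Remark 3.1.** By Theorem 2.1, $\delta(\hat f)$ can be made smaller than any number exceeding the right side of (2.15). The same $A$ and $g$ serve all forcing terms, costs, starting times and histories. ///

## 4. Connection between separable kernels and arbitrary ODE approximations.

The question is now whether ODEs of a different form could do substantially better. The answer is that they gain at most the factor in (1.4).

A *model of dimension $d$* is a system

$$\dot z=G(t,z,x_0(t),u(t)),\qquad z(0)=z_0\in\mathbb R^d,\qquad \hat x(t)=H(t,z(t),x_0(t)), \tag{4.1}$$

whose solutions exist on $[0,T]$ for all inputs. We require $G,H$ to be Borel, and continuous in the variables other than $t$. For $(z,x_0)$ in a bounded set, $H$ must be bounded, while $|G|$ and its Lipschitz constant in $z$ must be bounded by an integrable function of $t$. No restriction is placed on the size of these bounds.

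By dominated convergence and Gronwall's inequality, $z$ depends continuously on the inputs under bounded convergence in measure.

The *error* of a model is $\sup_{x_0,u,t}|x(t)-\hat x(t)|$. Let $E_d$ be its infimum over all models of dimension $d$, and $E_d^{\rm sep}$ its infimum over the models (2.2). Put $\Lambda=\int_0^T\ell$.

The lower bound uses the Borsuk–Ulam theorem, as is customary for nonlinear widths [DHM], together with chattering inputs.

**Theorem 4.1.** Under (A1), every model of dimension $d$ has error at least $b_d/(2+2\Lambda)$.

**Proof.** Let $E$ be the error, and suppose $0<\beta<b_d$. Write $w=(x,u)$ and $\Sigma=\{c\in\mathbb R^{d+1}:\|c\|_1=1\}$. Choose $\tau,t_k,p_k$ so that the vector $\varphi(s,w)=(f^{p_k}(t_k,s,w))_{k=0}^d$ satisfies
$$\int_0^\tau\sup_w|c\cdot\varphi(s,w)|\,ds>\beta\qquad(c\in\Sigma).$$
For a function $w(\cdot)$, put $\mathcal I(w)=\int_0^\tau\varphi(s,w(s))\,ds$.

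Since $\varphi(s,0,u_0)=0$, the oscillation of $c\cdot\varphi(s,\cdot)$ is at least the supremum of its modulus. Using a countable dense set of values of $w$, we find for each $c$ two finitely valued Borel functions $w^\pm$ with
$$c\cdot(\mathcal I(w^+)-\mathcal I(w^-))>\beta .$$
This inequality persists near $c$. Take a finite cover of $\Sigma$ by such neighborhoods, with pairs $w_\nu^\pm$ and a subordinate partition of unity $\chi_\nu$. Define
$$\Psi(c)=\tfrac12\sum_\nu\big(\chi_\nu(c)\mathcal I(w_\nu^+)+\chi_\nu(-c)\mathcal I(w_\nu^-)\big).$$
Writing $D_\nu=\mathcal I(w_\nu^+)-\mathcal I(w_\nu^-)$, we have
$$c\cdot(\Psi(c)-\Psi(-c))=\tfrac12\sum_\nu\big(\chi_\nu(c)\,c\cdot D_\nu+\chi_\nu(-c)\,(-c)\cdot D_\nu\big)>\beta .$$

Divide $[0,\tau)$ into equal cells. In each cell use the functions $w_\nu^\pm$ in a fixed order, for the fractions of time $\chi_\nu(\pm c)/2$. The resulting function $w_c=(y_c,u_c)$ is uniformly bounded and depends continuously on $c$ in measure.

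As the cells shrink, $\mathcal I(w_c)\to\Psi(c)$ uniformly in $c$. To see this, approximate the finitely many functions $\varphi(\cdot,w_\nu^\pm(\cdot))$ in $L^1$ by continuous functions. By compactness of $\Sigma$, we can therefore fix the cells so that

$$\|\mathcal I(w_c)-\mathcal I(w_{-c})\|_\infty>\beta\qquad(c\in\Sigma). \tag{4.2}$$

On $[0,\tau)$, apply the control $u_c$ and the forcing
$$x_{0,c}(t)=y_c(t)-\int_0^tf(t,s,w_c(s))\,ds .$$
On $[\tau,T]$, apply the control $u_0$ and zero forcing. The solution $x_c$ of (1.1) equals $y_c$ before $\tau$.

The map $c\mapsto z_c(\tau)$ is continuous from the $d$-sphere $\Sigma$ to $\mathbb R^d$. By the Borsuk–Ulam theorem, $z_c(\tau)=z_{-c}(\tau)$ for some $c$. The two model outputs then agree on $[\tau,T]$, so $|x_c-x_{-c}|\le2E$ there. Subtracting the two equations (1.1) at each time $t_k$ gives
$$\|\mathcal I(w_c)-\mathcal I(w_{-c})\|_\infty\le2E+2\Lambda E .$$
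Compare with (4.2) and let $\beta\uparrow b_d$. ///

We can now prove the main result.

**Theorem 4.2.** Assume (A1) and (A2). There is a constant $C$, depending only on $m,T,\ell,K_0,\alpha$, such that for every $d\ge1$

$$\frac{b_d}{2+2\Lambda}\le E_d\le E_d^{\rm sep}\le\Gamma\delta_d\le C\,d^7\,b_d\log^6(e+1/b_d). \tag{4.3}$$

If, moreover, $b_d>0$ for all $d$ and $b_d=O(d^{-r})$ for every $r$, then
$$\lim_{d\to\infty}\frac{\log E_d}{\log b_d}=\lim_{d\to\infty}\frac{\log E_d^{\rm sep}}{\log b_d}=1 .$$

**Proof.** Combine Theorem 4.1, Theorem 3.1 with $\tau=0$, and Theorem 2.1. Under the last hypothesis $\log d=o(\log(1/b_d))$, so the limits follow by taking logarithms. ///

**Remark 4.1.** The lower bound also holds for optimal values, in the worst case over forcings, horizons $T'\le T$, and costs with $L_F=0$, $L_{F_0}=1$.

Fix $x_0$, $T'$ and a component $p$. If $\hat x^p(T')$ is unbounded over controls, then $F=0$ and one of $F_0(x)=\pm x^p$ give an infinite error. Otherwise, fix any control $\bar u$, and take $F_0(x)=x^p$ and $F=R\operatorname{dist}(u,\bar u(t))$. As $R\to\infty$, near-minimizers of either problem converge in measure to $\bar u$. By continuous dependence, the two optimal values tend to $x^p(T')$ and $\hat x^p(T')$ under $\bar u$. ///

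**Remark 4.2.** In two cases the lower bound holds for each fixed forcing $x_0$, even if the model is designed for that forcing.

If $f$ does not depend on $x$, the proof of Theorem 4.1 only needs to vary the control.

Next, let $f=K(t,s)(\psi(x)+u)$, where $K$ is a matrix, $U=[-1,1]^q$, $u_0=0$, and $\psi$ is bounded and Lipschitz with $\psi(0)=0$. The width of the kernel $K(t,s)u$ is at least $b_d/(1+\sup|\psi|)$. Let $v_c$ be the chattering controls constructed for that kernel, and let $\bar x$ solve (1.1) with $u=0$. With $\rho=(1+\Lambda\operatorname{Lip}\psi)^{-1}$, put on $[0,\tau)$
$$x_c(t)=\bar x(t)+\rho\int_0^tK(t,s)v_c(s)\,ds,\qquad u_c=\rho v_c+\psi(\bar x)-\psi(x_c).$$
Then $|u_c|\le1$, and $(x_c,u_c)$ solves (1.1) there with the given forcing. The rest of the proof is unchanged. It gives the lower bound multiplied by $\rho/(1+\sup|\psi|)$.

Some hypothesis is needed for a fixed forcing, since without control there is only one trajectory to reproduce. ///

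**Remark 4.3.** We do not claim that the exponents 7 and 6 are optimal. When $b_d$ decays algebraically, (4.3) determines the order of $E_d$ only to within seven powers of $d$ and logarithms. The theorem concerns dimension and accuracy. It does not estimate the cost or the conditioning of computing $A$ and $g$. ///

## 5. The exact rate for a class of smooth kernels.

Theorem 4.2 reduces the problem of the best rate to estimating (1.3), which involves no ODE. We do this for

$$f(t,s,x,u)=e^{-(t-s)\mu(s)}\psi(x,u),\qquad m=1 . \tag{5.1}$$

Here an input decays at a rate that depends on when it was applied. Assume that $\mu$ is Lipschitz and nonconstant. Assume also that $\psi\not\equiv0$ is bounded, continuous and uniformly Lipschitz in $x$, with $\psi(0,u_0)=0$. Then (A1) and (A2) hold. Put
$$\omega(\tau)=\max_{[0,\tau]}\mu-\min_{[0,\tau]}\mu,\qquad \vartheta=\frac1{16}\max_{0\le\tau\le T}(T-\tau)\,\omega(\tau).$$

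**Theorem 5.1.** For the kernel (5.1),
$$\lim_{d\to\infty}(d!\,E_d)^{1/d}=\lim_{d\to\infty}(d!\,E_d^{\rm sep})^{1/d}=\vartheta .$$

**Proof.** By (4.3), it suffices to prove the same limit for $b_d$.

Times $\tau$ with $(T-\tau)\omega(\tau)=0$ contribute zero to (1.3). For the others, put $\theta=(T-\tau)\omega(\tau)/4$. On $[\tau,T]\times[0,\tau]$ we can write
$$e^{-(t-s)\mu(s)}=a_1(t)a_2(s)e^{\theta\xi(t)\eta(s)} .$$
Here $\xi$ is affine, $\eta$ is Lipschitz, and both have range $[-1,1]$. The factors $a_1,a_2$ lie between positive constants independent of $\tau$, so they affect (1.3) only by constant factors.

*Upper bound.* Let $\Phi(\xi)=(\xi^k\sqrt{\theta^k/k!})_{k\ge0}\in\ell^2$, so that $e^{\theta\xi\eta}=\langle\Phi(\xi),\Phi(\eta)\rangle$. For $|\xi|\le1$,
$$\|\Phi^{(d)}(\xi)\|^2\le\theta^dd!\sum_{j\ge0}\binom{d+j}{j}\frac{\theta^j}{j!}\le\theta^dd!\,e^{O(\sqrt d)} .$$
The last step uses $\binom{d+j}{j}\le(1+\epsilon)^{d+j}\epsilon^{-j}$ with $\epsilon=d^{-1/2}$.

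Interpolation at the $d$ Chebyshev zeros places $\Phi(\xi)$ within $2^{1-d}\max\|\Phi^{(d)}\|/d!$ of a fixed subspace of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. The kernel $\langle\Pi\Phi(\xi),\Pi\Phi(\eta)\rangle$ has rank at most $d$, and differs from $e^{\theta\xi\eta}$ by at most the square of that bound. Any $d+1$ of its rows are dependent. Since $\theta/4\le\vartheta$, we obtain
$$b_d\le e^{O(\sqrt d)}\vartheta^d/d! .$$

*Lower bound.* Choose $\tau$ with $\theta=4\vartheta$, and times $t_k$ with $\xi(t_k)=\xi_k=\cos(k\pi/d)$. For $\|c\|_1=1$, put
$$Y(\eta)=\sum_kc_ke^{\theta\xi_k\eta},\qquad m_j=\sum_kc_k\xi_k^j,\qquad S^2=\sum_{j\ge0}\frac{\theta^jm_j^2}{j!}.$$
Then $S^2=\sum_kc_kY(\xi_k)\le\max_{[-1,1]}|Y|$.

The polynomial of degree at most $d$ interpolating $\operatorname{sign}c_k$ at the $\xi_k$ has Chebyshev coefficients of modulus at most 2, by the discrete cosine formula. So some Chebyshev polynomial $T_l$, $l\le d$, satisfies
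$$\Big|\sum_kc_kT_l(\xi_k)\Big|\ge\frac1{2d+2}.$$

The coefficient of $\xi^{l-2i}$ in $T_l$ has modulus at most $2^l(l/4)^i/i!$. Also $|m_j|\le S\sqrt{j!/\theta^j}$, and $(l-2i)!\le l!\,(e/l)^{2i}$ for $1\le i\le l/2$. Therefore
$$\Big|\sum_kc_kT_l(\xi_k)\Big|\le S\sqrt{l!/\vartheta^l}\;e^{e\vartheta}.$$
For large $d$, the minimum of $\vartheta^l/l!$ over $l\le d$ occurs at $l=d$. Hence $\max|Y|\ge c_1d^{-2}\vartheta^d/d!$, with $c_1>0$ independent of $c$ and $d$.

The Taylor polynomial of $Y$ of degree $2d$ has error at most $e^\theta\theta^{2d+1}/(2d+1)!$, which is $o(d^{-4}\vartheta^d/d!)$. By Markov's inequality, the $L^1(-1,1)$ norm of this polynomial is at least a constant times $d^{-2}$ times its maximum. Since $\eta$ is Lipschitz and onto $[-1,1]$,
$$\int_0^\tau|Y(\eta(s))|\,ds\ge\frac1{\operatorname{Lip}\eta}\int_{-1}^1|Y|\ge c_2\,d^{-4}\frac{\vartheta^d}{d!}.$$
This holds uniformly in $c$, and gives the lower bound for $b_d$. ///

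**Remark 5.1.** Take $T=1$ and $\mu(s)=s^2$. The $t$-derivatives of (5.1) have a common bound, so [B] applies and gives the rate $(1+o(1))^d/d!$.

No separable approximation on the whole square $[0,1]^2$ has kernel error below $(16+o(1))^{-d}/d!$. This follows from the lower bound above, with both variables ranging over $[0,1]$.

Theorem 5.1 gives $\vartheta=\frac1{16}\max_\tau(1-\tau)\tau^2=\frac1{108}$. So $d$ ODEs achieve the error $(108+o(1))^{-d}/d!$, and no family of models (4.1) improves the constant 108. ///
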